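# On phase retrieval from one defocused image in an aplanatic microscope

Claude

*Autonomous unpublished manuscript*

We study coherent scalar imaging with the exact, nonparaxial defocusing factor, the amplitude factor of an aplanatic lens, and an arbitrary polynomial aberration. For a slit, one exposure at any nonzero defocusing determines every compactly supported object up to a constant phase. Compact support can be weakened to a moment condition exactly as far as when the complex image wave is known. For a circular diaphragm and a mismatch of refractive index, one defocused exposure determines every compactly supported object up to a constant phase, except for the reversal of a vortex. This exception disappears if astigmatism or coma is present. In contrast, every pupil with a polynomial phase admits arbitrarily many objects with a common image intensity. Hoenders's conjecture on aberrated microscopes therefore holds in the exact models just described and fails in every finite order of their paraxial expansion.

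## INTRODUCTION

The modulus of a band-limited function on the line does not determine its phase, because complex zeros can be reflected in the real axis, Walther.¹ Hoenders² observed that a microscope imposes a second constraint: if the object has finite extent, the wave arriving at the diaphragm is itself band-limited. He argued that this constraint, with an inequality between the intensities at the two edges of a slit, gives uniqueness when there are no aberrations. He conjectured uniqueness in their presence, proposed a second exposure as a substitute, and left the two-dimensional problem open.

We consider these questions for isoplanatic aberrations. The object ψ, the wave g in the Fraunhofer plane, and the image wave h are related by

$$g(y)=\int e^{ix\cdot y}\psi(x)\,dx,\qquad h(x)=\int_{|y|<1}e^{ix\cdot y}\,\Phi(|y|)\,e^{iZ(y)}g(y)\,dy. \tag{1}$$

The dimension is one for a slit and two for a circular diaphragm. The aberration Z is any real polynomial, and

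$$\Phi(\kappa)=(k^2-\kappa^2)^{\nu}\exp\Big\{it\sqrt{k^2-\kappa^2}+i\sum_{l=1}^{p}t_l\sqrt{k_l^2-\kappa^2}\Big\}. \tag{2}$$

Here k>1 is the refractive index divided by the numerical aperture, and the real number t measures the defocusing. An aplanatic lens has ν=±1/4, according to whether ψ represents a transmitted field or a sheet of sources; see Richards and Wolf.³ The sum describes p layers of other refractive indices, as in the model of Gibson and Lanni.⁴ The numbers k, k₁, …, k_p are distinct and exceed one, and the t_l are real and nonzero. Except in the section on the paraxial microscope, we assume

$$t\ne0,\qquad \nu>-1,\qquad 2\nu\notin\mathbb Z. \tag{3}$$

Earlier work supplies the missing information in several ways. Drenth, Huiser, and Ferwerda⁵ use two defocused images. Greenaway⁶ uses one exposure and a special filter, with a possible residual ambiguity. Fannjiang⁷ treats discrete objects under random illumination. Analyticity near the boundary of the support has been used to restrict the reflection of zeros, Klibanov, Sacks, and Tikhonravov.⁸ The closest deterministic theorem valid for all compactly supported complex objects is that of Maretzke.⁹ It requires a reference wave of unbounded support and paraxial propagation without a diaphragm.

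We use one exposure, a finite diaphragm, and no reference wave. Theorem 1 treats the slit with p=0 and finds the exact threshold for the decay of the object on a scale of moment conditions. Theorem 2 lists all ambiguities among compactly supported objects for the circular diaphragm with p≥1, and gives a sufficient condition for uniqueness when p=0. Theorem 3 shows that uniqueness is lost when the square roots in the phase of (2) are replaced by polynomials. It also gives counterexamples to the aberration-free assertion of Ref. 2.

Our starting point is Hoenders's observation that finitely many reflections of zeros produce a Volterra equation between two solutions. We obtain such relations without assuming finiteness, and continue them to the branch point |y|=k. There the pupil function splits into parts with different fractional exponents, each of which must satisfy the relation separately. Separating the singular parts of a convolution identity is an idea familiar from Écalle's theory.¹⁰

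## AN ASYMPTOTIC RELATION FOR IMAGES OF EQUAL INTENSITY

If $F(a-\xi)\sim\sum c_\mu\xi^\mu$ as ξ↓0, with all μ>−1, we define the *symbol* of F at a to be the formal series

$$[F]_a=\sum c_\mu\,\Gamma(\mu+1)\,(ir)^{-\mu-1}.$$

By the beta integral, convolution over (0,ξ) corresponds to multiplication of symbols. Formal series are conjugated with r regarded as positive. We write $(z)_j=z(z+1)\cdots(z+j-1)$.

The first lemma is a formal version of a well-known argument for trigonometric binomials.¹¹

**Lemma 1:** Suppose that |h(r)|=|h₁(r)| and that, as r→+∞,

$$h\sim e^{ir}A+e^{-ir}B,\qquad h_1\sim e^{ir}A_1+e^{-ir}B_1,$$

where A, B, A₁, B₁ are nonzero formal power series in 1/r multiplied by a common real power of r. Then, either for h itself (the *direct case*) or after replacing h by $\bar h$ (the *twin case*),

$$A_1=UA,\qquad B_1=UB,\qquad U\bar U=1, \tag{4}$$

where $U=U_0+U_1/r+\cdots$ is a formal power series.

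*Proof:* Comparison of the expansions of |h|² and |h₁|² gives

$$A\bar B=A_1\bar B_1,\qquad A\bar A+B\bar B=A_1\bar A_1+B_1\bar B_1.$$

The unordered pairs $\{A\bar A,B\bar B\}$ and $\{A_1\bar A_1,B_1\bar B_1\}$ have the same sum and product, so they coincide. Conjugating h replaces (A,B) by $(\bar B,\bar A)$, and we may therefore assume $A_1\bar A_1=A\bar A$. The Laurent series U=A₁/A satisfies $U\bar U=1$ and hence has order zero. The first identity now gives B₁=UB. ∎

## INTEGRAL RELATIONS AND THEIR CONTINUATION TO THE BRANCH POINT

The two lemmas of this section are needed only for the circular diaphragm.

**Lemma 2:** Let R and R₁ each be $(1-s^2)^{1/2}$ times a function analytic on [−1,1] and not identically zero. Suppose that the endpoint expansions of $\int_{-1}^1e^{irs}R\,ds$ and $\int_{-1}^1e^{irs}R_1\,ds$ satisfy (4). Then there is a function ρ, analytic on the whole real axis, such that $U=U_0-[\rho]_0$ and

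$$R_1(s)=U_0R(s)+\int_1^s\rho(s-\sigma)R(\sigma)\,d\sigma,\qquad -1<s<1. \tag{5}$$

*Proof:* We first recall a fact about Volterra equations. Let $K=x^\alpha K_0$ and $F=x^{\alpha+1}F_0$, where α∈{1/2, 3/2, …}, the functions K₀, F₀ are analytic on [0,2), and K₀(0)≠0. Then

$$\int_0^xK(x-\tau)\rho(\tau)\,d\tau=F(x) \tag{6}$$

has a unique continuous solution on each initial subinterval, and this solution is analytic on [0,2). Indeed, convolution with $x^{-1/2}$ followed by α+3/2 differentiations gives an equivalent equation of the second kind with analytic data. Its Neumann series converges on a thin convex complex neighborhood of each compact initial subinterval.

By (4), R₁−U₀R vanishes at each endpoint to an order exceeding that of R by at least one. We may therefore solve (5) for ρ on (−2,0]. We may also solve the same equation with lower limit −1 for ρ on [0,2). In both cases the endpoint expansion gives

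$$U=U_0+\sum_{n\ge0}\rho^{(n)}(0)(-ir)^{-n-1}=U_0-[\rho]_0 .$$

Thus the two solutions form one analytic function on (−2,2). Subtracting the two equations and putting K(τ)=R(τ−1), we obtain

$$\int_0^2\rho(x-\tau)K(\tau)\,d\tau=0 \tag{7}$$

for 0<x<2.

Suppose that ρ is analytic on (−2,b), with b≥2, and that (7) holds for 0<x<b. Put x₀=b−1 and

$$F(x)=-\int_{x-x_0}^{2}\rho(x-\tau)K(\tau)\,d\tau,\qquad x_0\le x<x_0+2 .$$

This involves ρ only on [x₀−2,x₀]. The substitution 2−τ=(2−x+x₀)σ shows that F is analytic on (x₀,x₀+2). For x<b, Eq. (7) gives

$$F(x)=\int_{x_0}^xK(x-\tau)\rho(\tau)\,d\tau,$$

so F has at x₀ the form required in (6). Solving this equation extends both ρ and (7) to x<b+1. Repetition, and the same argument to the left, complete the proof. ∎

From now on ξ=k−κ. We put

$$\Phi_c=(k^2-\kappa^2)^\nu\cos\big(t\sqrt{k^2-\kappa^2}\big),\qquad \Phi_s=(k^2-\kappa^2)^\nu\sin\big(t\sqrt{k^2-\kappa^2}\big).$$

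A function has *exponent* μ if it equals $\xi^\mu$ times a function analytic and nonzero at k. Since t≠0, the functions $\Phi_c$ and $\Phi_s$ have exponents ν and ν+1/2. A *kernel* will mean $(\kappa-s)^{-1/2}$ times a function analytic in (κ,s) for κ,s>0.

**Lemma 3:** Let E and E′ be kernels such that

$$I(s)=\int_s^1\{\Phi(\kappa)E(\kappa,s)+\bar\Phi(\kappa)E'(\kappa,s)\}\,d\kappa=0,\qquad 0<s<1 .$$

Then there is a function Ψ(κ), analytic and nonzero at k, such that for s slightly less than k

$$\int_s^k\Phi_c\,(\Psi E+\Psi^{-1}E')\,d\kappa=0,\qquad \int_s^k\Phi_s\,(\Psi E-\Psi^{-1}E')\,d\kappa=0. \tag{8}$$

If p≥1, there are two such functions Ψ whose quotient is not constant.

*Proof:* We regard $\bar\Phi$ as the function (2) with the signs of t and all t_l reversed. The analytic factors of the kernels are holomorphic when both variables lie in a thin rectangle about a real interval containing 1, k, and all k_l. In this rectangle choose a simple polygonal arc from 1 to k which avoids the k_l and ends with a short real segment [k−δ,k].

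For s on the arc, define I(s) by integrating along the arc, with all branches chosen continuously. Near s=1 this is $(1-s)^{1/2}$ times a holomorphic function, so it vanishes. Near any interior point of the arc it is the restriction of a holomorphic function. To see this, split the integral at a slightly earlier point s₁. The part between 1 and s₁ is holomorphic in s because the arc is simple. The other part may be taken along a straight segment, and is then $(s_1-s)^{1/2}$ times a holomorphic function. Hence I vanishes along the whole arc.

On the last segment, Φ and $\bar\Phi$ have become

$$C(\Phi_c\pm i\Phi_s)\Psi,\qquad C(\Phi_c\mp i\Phi_s)\Psi^{-1},$$

where C≠0 and Ψ is the continuation of $\exp\{i\sum t_l(k_l^2-\kappa^2)^{1/2}\}$.

Put η=k−s. The integral between 1 and k−δ is holomorphic at η=0. For the remaining integral we use

$$\int_\eta^\delta\frac{\xi^\lambda\,d\xi}{\sqrt{\xi-\eta}}=\tan\pi\lambda\int_0^\eta\frac{\xi^\lambda\,d\xi}{\sqrt{\eta-\xi}}+\sum_{n\ge0}\frac{(1/2)_n}{n!}\,\frac{\delta^{\lambda+1/2-n}}{\lambda+1/2-n}\,\eta^n. \tag{9}$$

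For −1<λ<−1/2 this follows by writing the left side as $\int_\eta^\infty-\int_\delta^\infty$ and using the beta integral. It extends to all λ>−1 with 2λ∉ℤ by continuation in λ.

Expand the analytic factors of the integrand in powers of ξ and η, and apply (9) with λ=ν+j and λ=ν+1/2+j, for j=0,1,…. The denominators in (9) stay away from zero, so for small δ the last terms sum to a function holomorphic at η=0. The tangent is finite, nonzero, and independent of j.

Consequently I is a holomorphic function plus nonzero multiples of the two integrals in (8). These three contributions contain powers of η with exponents in ℤ, ν+1/2+ℤ, and ν+ℤ, respectively. The three classes are disjoint by (3), so each contribution vanishes.

If p≥1, choose l so that no other branch point lies between k_l and k. Let the first arc pass above the branch points in (1,k). If k_l<k, let the second arc pass below k_l instead. If k_l>k, let it pass above k, turn around k_l, and return below k to k−δ. In either case only the root belonging to k_l changes sign in Ψ. The quotient of the two branches is $\exp\{\pm2it_l(k_l^2-\kappa^2)^{1/2}\}$, which is not constant. ∎

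We shall use (8) through its leading term. Near κ=s=k write a kernel and its symbol in s as

$$E=\sum_{n,j\ge0}e_{nj}\,\xi^j\frac{(\kappa-s)^{n-1/2}}{\Gamma(n+1/2)},\qquad [E]_\kappa=(ir)^{-1/2}\sum_{n,j\ge0} e_{nj}\,\xi^j(ir)^{-n}.$$

We give $\xi^jr^{-n}$ the *degree* n+j. The terms of least degree in a nonzero series form its *lowest part*. Suppose that E has no terms of degree below N, that φ has exponent μ>−1, and that $\int_s^k\varphi E\,d\kappa=0$ for s near k. The coefficient of $(k-s)^{\mu+N+1/2}$, computed by the beta integral, gives

$$\sum_{j=0}^{N}e_{N-j,j}\,(\mu+1)_j=0. \tag{10}$$

Only the expansion of E near κ=s=k is needed for this conclusion.

## APPLICATION TO A MICROSCOPE WITH A SLIT

Let L₁≤L₂≤⋯ be positive numbers. Denote by $\mathcal O_L$ the class of integrable objects for which

$$\int|x|^n|\psi(x)|\,dx\le (CL_n)^n,\qquad n\ge1,$$

with C depending on ψ. Compact support corresponds to L_n=1, and exponential decay to L_n=n.

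**Theorem 1:** Consider the slit with p=0, condition (3), and any real polynomial Z. If $\sum1/L_n=\infty$, then two objects in $\mathcal O_L$ with the same image intensity differ by a constant of modulus one. The same holds for compactly supported distributions. If $\sum1/L_n<\infty$, then no object is determined within $\mathcal O_L$, even by its complex image wave.

*Proof:* Suppose that the series diverges, and put M_n=max(L_n,n). Cauchy's condensation test shows that $\sum1/M_n=\infty$. Consider the functions which satisfy $|F^{(n)}|\le C^{n+1}M_n^n$ on each compact interval of their domain. They form an algebra containing the analytic functions. By the Denjoy–Carleman theorem,¹² such a function on an interval vanishes identically if all its derivatives vanish at one point.

Let ψ and ψ₁ have the same intensity. The functions $f=e^{iZ}g$ and $f_1=e^{iZ}g_1$ belong to this algebra on ℝ, and G=Φf and G₁=Φf₁ belong to it on (−k,k). For compactly supported distributions this holds with M_n=n. If either object is zero, so is the other. Otherwise the symbols in the expansion

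$$h(r)\sim e^{ir}[G]_1-e^{-ir}[G]_{-1},$$

and in that of h₁, are nonzero, and Lemma 1 applies. In the twin case we replace G(y) and f(y) by $\overline{G(-y)}$ and $\overline{f(-y)}$. Thus

$$G_1=(\Phi_c+i\Phi_s)f_1,\qquad G=(\Phi_c\pm i\Phi_s)f,$$

with the lower sign in the twin case.

Define, for y near 1 and for 1≤y<k,

$$\Lambda(y)=\int_1^y\{G_1(\tau)G(y-\tau-1)-G(\tau)G_1(y-\tau-1)\}\,d\tau .$$

By (4),

$$[\Lambda]_1=[G]_1[G_1]_{-1}-[G_1]_1[G]_{-1}=0 .$$

The substitution τ=1+σ(y−1) shows that Λ belongs to our algebra. Hence Λ=0 on [1,k).

Now write the integral as $\int_1^k-\int_y^k$. The first part is smooth at y=k, since G and G₁ are integrable up to k and y−τ−1 stays in a compact subset of (−k,k). The second part has an expansion in the powers $(k-y)^{\nu+1+j/2}$, none of which has an integer exponent. Its symbol must therefore vanish:

$$[G_1]_k[G]_{-1}=[G]_k[G_1]_{-1}.$$

By (4) this means $[G_1]_k=U[G]_k$. Separating the exponents modulo one gives

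$$[\Phi_cf_1]_k=U[\Phi_cf]_k,\qquad[\Phi_sf_1]_k=\pm U[\Phi_sf]_k .$$

The first equation shows that f₁/f tends to U₀ at k, and the second that it tends to ±U₀. The twin case is thus impossible. For both $\varphi=\Phi_c$ and $\varphi=\Phi_s$ we now have

$$[\varphi\,(f_1-U_0f)]_k=(U-U_0)[\varphi f]_k. \tag{11}$$

Suppose that $U-U_0=u(ir)^{-N}+\cdots$ with u≠0 and N≥1. If $f\sim a(k-y)^j$ with a≠0, then (11) requires $f_1-U_0f\sim b(k-y)^{j+N}$, where

$$b\,(\mu+j+1)_N=ua\qquad\text{for }\mu=\nu\text{ and }\mu=\nu+\tfrac12 .$$

This is impossible, because $(\mu+j+1)_N$ is strictly increasing for μ>−1. Hence U=U₀. By (11), all derivatives of f₁−U₀f vanish at k. It follows that f₁=U₀f on ℝ, and ψ₁=U₀ψ.

If $\sum1/L_n<\infty$, take the classical product

$$\psi_0(x)=e^{ibx}\Big(\frac{\sin x}{x}\Big)^2\prod_{n\ge1}\frac{\sin(x/L_n)}{x/L_n}.$$

It is nonzero and satisfies $|x|^n|\psi_0|\le L_n^n(\sin x/x)^2$, so it belongs to $\mathcal O_L$. Its transform is supported in $|y+b|\le2+\sum1/L_n$, which misses the slit for large b. Any multiple of ψ₀ can then be added to an object without changing h. ∎

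## APPLICATION TO A MICROSCOPE WITH A CIRCULAR DIAPHRAGM

Write y=κω, with ω=(cos θ, sin θ). We call two objects a *vortex pair* if

$$g=e^{ib\cdot y}\chi(\kappa)Y(\theta),\qquad g_1=c\,e^{ib\cdot y}\chi(\kappa)\overline{Y(\theta)},\qquad Y=a_+e^{im\theta}+a_-e^{-im\theta}, \tag{12}$$

where b∈ℝ², |c|=1, m≥1 is an integer, and |a₊|≠|a₋|. The simplest instance is the familiar pair of beams with opposite angular momenta.¹³

Suppose that Z is a radial polynomial plus a linear one. Integration over θ then shows that the images of a vortex pair are Y and $c\bar Y$ times one radial function, in polar coordinates about a common center. Their intensities agree at every defocusing, so further defocused exposures cannot remove this ambiguity.

**Theorem 2:** Consider the circular diaphragm with condition (3) and any real polynomial Z. Let ψ and ψ₁ be compactly supported distributions with the same image intensity.

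(a) If p≥1, then either ψ₁=cψ with |c|=1, or the objects form a vortex pair and Z is a radial polynomial plus a linear one.

(b) If p=0 and |g(y)|≠|g(−y)| for some y with |y|=k, then ψ₁=cψ with |c|=1.

*Proof:* We may assume that h is not identically zero. Put $f=e^{iZ}g$ and $f_1=e^{iZ}g_1$. Steps 1–5 use only that f and f₁ are entire and that |h|=|h₁|.

*Step 1. Restriction to lines.* We have $h(r\omega)=\int_{-1}^1e^{irs}R(s)\,ds$, where

$$R(s)=\sqrt{1-s^2}\int_{-1}^1(\Phi f)\big(s\omega+\sigma\sqrt{1-s^2}\,\omega^\perp\big)\,d\sigma .$$

The last integral is even in the square root and is therefore analytic on [−1,1]. The entire function h vanishes on only finitely many lines through the origin. We exclude these directions. For all others, Lemmas 1 and 2 apply.

For 0<s<1 we also have $R(s)=\int_s^1\Phi Q\,d\kappa$, with the kernel

$$Q(\kappa,s)=\frac{\kappa}{\sqrt{\kappa^2-s^2}}\sum_\pm f\big(s\omega\pm\sqrt{\kappa^2-s^2}\,\omega^\perp\big).$$

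The integral $\int_{-\kappa}^\kappa e^{irs}Q\,ds$ equals the integral of $e^{ir\omega\cdot y}f(y)$ over the circle |y|=κ. It solves the Helmholtz equation with wave number κ, and its stationary phase expansion may be differentiated term by term. The outgoing part of this expansion gives

$$[Q]_\kappa=\Big(\frac{2\pi\kappa}{ir}\Big)^{1/2}Vf,\qquad Vf=\sum_{n\ge0}v_nr^{-n},$$

$$v_0=f(\kappa\omega),\qquad 2i\kappa n\,v_n=\big\{\partial_\theta^2+(n-\tfrac12)^2\big\}v_{n-1}. \tag{13}$$

We use (13) to define V also on functions given only locally in (κ,θ). It commutes with multiplication by functions of κ.

The expression

$$Q^\rho=U_0Q+\int_\kappa^s\rho(s-\sigma)Q(\kappa,\sigma)\,d\sigma$$

is again a kernel, as the substitution σ=κ+τ(s−κ) shows. Its symbol is $U[Q]_\kappa$. Interchanging integrations in (5), we find in the direct case

$$\int_s^1\Phi\,(Q_1-Q^\rho)\,d\kappa=0,\qquad 0<s<1. \tag{14}$$

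In the twin case the integrand is $\Phi Q_1-\bar\Phi Q^\rho$, where Q is formed from $\tilde f(y)=\overline{f(-\bar y)}$.

*Step 2. The relations at the branch point.* Write

$$f_1=a_1(\theta)\xi^{j_1}+\cdots,\qquad \tilde f=a(\theta)\xi^{j}+\cdots,$$

with a₁ and a not identically zero, and exclude their finitely many zeros. In the twin case, Lemma 3 implies a relation (10) for each of the two series

$$\Psi\,Vf_1\mp\Psi^{-1}U\,V\tilde f .$$

The lowest parts of the two summands are nonzero multiples of $\xi^{j_1}$ and $\xi^j$. For at least one sign they do not cancel. The lowest part of the series is then a single monomial, which contradicts (10). Thus the direct case holds in every remaining direction.

Divide f and f₁, as functions of (κ,θ), by their largest common power of ξ, and keep the same letters. This only increases the numbers μ in (10) by a common integer. Put

$$D=Vf_1-U\,Vf .$$

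Apply Lemma 3 to (14), with E′=0. If p≥1, a nonzero linear combination of the two functions Ψ vanishes at k to some finite order q≥1. We may therefore use weights φ with the four distinct exponents ν, ν+1/2, ν+q, and ν+q+1/2. This proves the following statement.

> (∗) If D has no terms of degree below N, then the polynomial in μ on the left of (10), formed from its terms of degree N, vanishes at four distinct points of (−1,∞). For p=0 it vanishes at two.

The polynomials $(\mu+1)_j$ are linearly independent. Hence D has no terms of degree below four, or below two if p=0. In particular,

$$f_1=U_0(\theta)f\qquad\text{at }\kappa=k. \tag{15}$$

Since |U₀|=1, neither function vanishes identically on this circle.

The coefficients of A and A₁ are analytic in θ. We can thus choose an open interval J of admissible directions on which f(kω)≠0 and all coefficients of U=A₁/A are analytic. In the following steps, coefficients of series are regarded as functions on J, and primes denote ∂/∂θ.

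*Step 3. The case of constant U₀.* Here

$$D=V(f_1-U_0f)-(U-U_0)Vf .$$

If the first term is nonzero, its lowest part is a multiple of a positive power of ξ. If the second is nonzero, its lowest part is a multiple of a positive power of 1/r. Unless both terms vanish, the polynomial in (∗) is therefore $b_1(\mu+1)_N+b_2$, with N≥1 and (b₁,b₂)≠(0,0) for some θ. Such a polynomial has at most one zero in (−1,∞). It follows that f₁=U₀f near the arc, and hence everywhere. This step is valid for p=0 as well.

*Step 4. The wave on the circle |y|=k.* Let p≥1 and suppose that U₀ is not constant. Since $U\bar U=1$, we can write

$$U=\exp\{2i(u_0+u_1/r+u_2/r^2+\cdots)\},$$

with real functions u_n(θ). Shrink J so that u₀′≠0.

By (13), the coefficients of $\log Vf=\sum\ell_nr^{-n}$ satisfy

$$2i\kappa\ell_1=\ell_0''+\ell_0'^2+\tfrac14,\qquad 4i\kappa\ell_2=2\ell_1+\ell_1''+2\ell_0'\ell_1'.$$

The same holds for f₁. Write log Vf=S−T and log Vf₁=S+T, and denote the coefficients of $r^{-n}$ by S_n and T_n. Adding and subtracting the preceding equations gives

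$$2i\kappa T_1=T_0''+2S_0'T_0', \tag{16}$$

$$2i\kappa S_1=S_0''+S_0'^2+T_0'^2+\tfrac14, \tag{17}$$

$$4i\kappa T_2=2T_1+T_1''+2S_0'T_1'+2T_0'S_1'. \tag{18}$$

Because D has no terms of degree below four, a suitable choice of logarithms gives $T_n=iu_n+O(\xi^{4-n})$ for n=0,1,2. Introduce the real functions

$$\beta=\frac{u_1}{u_0'},\qquad\gamma=-\frac{u_0''}{2u_0'},\qquad W=\gamma'+\gamma^2-u_0'^2 .$$

Equations (16) and (17) yield

$$S_0'=i\kappa\beta+\gamma+O(\xi^3),\qquad 2S_1=\frac{W+1/4}{i\kappa}+\beta'+2\beta\gamma+i\kappa\beta^2+O(\xi^3).$$

Insert these expressions in (18), and use the identity $u_1''+2\gamma u_1'=u_0'(\beta'-2\beta\gamma)'$. The result is

$$2u_0'(\beta''+\beta)+i\Big\{\kappa\,(2\beta u_1'+2u_0'\beta\beta'-4u_2)-\frac{u_0'W'}{\kappa}\Big\}=O(\xi^2).$$

The real part gives β″+β=0. A nonzero linear combination of κ and 1/κ cannot have a double zero at k, so the imaginary part gives W′=0. Thus β=(b·ω)′ for some b∈ℝ², and W is constant.

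At κ=k we have

$$f'/f=ik\beta+\gamma-iu_0',\qquad f_1'/f_1=ik\beta+\gamma+iu_0' .$$

Put $Y=e^{-ikb\cdot\omega}f(k\omega)$. Then Y′/Y=γ−iu₀′, and therefore

$$Y''=WY,\qquad f_1(k\omega)=c\,e^{ikb\cdot\omega}\,\bar Y,\qquad |c|=1 .$$

These identities extend analytically to all θ. Since Y is periodic and $U_0=c\bar Y/Y$ is not constant, Y has the form stated in (12).

*Step 5. Extension from the circle to the plane.* Multiply both waves by $e^{-ib\cdot y}$, which translates both images, and repeat Steps 1 and 2. We now have f=Y and $f_1=c\bar Y$ at κ=k. By (15), $U_0=c\bar Y/Y$. Choose J so that Y and U₀′ have no zeros there, fix θ₀∈J, and write

$$f=\chi(\kappa)Y(\theta)+w(\kappa,\theta),\qquad w(\kappa,\theta_0)=0 .$$

Then also w(k,θ)=0. The functions Y and U₀Y are eigenfunctions of $\partial_\theta^2$ with the same eigenvalue, so V(U₀χY)=U₀V(χY). Consequently

$$D=V(f_1-U_0f)+\{V(U_0w)-U_0Vw\}-(U-U_0)Vf. \tag{19}$$

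If f₁≠U₀f, the lowest part of the first term is a multiple of a power of ξ. If U≠U₀, that of the third is a multiple of a positive power of 1/r. If $w=w_j(\theta)\xi^j+\cdots$ with $w_j\not\equiv0$, then j≥1 and the lowest part of the second term is

$$\frac{2U_0'w_j'+U_0''w_j}{2ik}\;\frac{\xi^j}{r}.$$

This coefficient is not identically zero, since otherwise $w_j$ would solve a regular homogeneous first-order equation with $w_j(\theta_0)=0$.

Monomials of these three kinds cannot cancel one another. Hence, unless f₁−U₀f, w, and U−U₀ all vanish, D has a lowest part of some degree N≥4. For some θ the polynomial in (∗) is then nonzero and has the form

$$P(\mu)=b_1(\mu+1)_N+b_2(\mu+1)_{N-1}+b_3 .$$

Taking its real or imaginary part, we may assume that P is real and nonzero. It has the same value at −1,…,−(N−1), and it has four zeros in (−1,∞). By Rolle's theorem its derivative has at least (N−2)+3 zeros. This derivative has degree at most N−1, so P is constant and hence zero, a contradiction.

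Thus f=χY and $f_1=c\chi\bar Y$ near the arc, and everywhere by analyticity. Restoring the powers of ξ and the translation shows that the original f and f₁ have the form (12).

*Step 6. The aberration.* Let H be the polynomial $\kappa^mY(\theta)$. For every rotation O, Step 5 gives

$$f(y)\,e^{-ib\cdot y}H(Oy)=f(Oy)\,e^{-ib\cdot Oy}H(y).$$

Since $f=e^{iZ}g$ and g is of exponential type, $\exp\{iZ(y)-iZ(Oy)\}$ is a quotient of nonzero entire functions of exponential type. On almost every complex line it therefore has order at most one. Hence Z(y)−Z(Oy) has degree at most one. Averaging over O shows that Z is a radial polynomial plus a linear one. The factor $e^{-iZ}$ can now be absorbed into χ and b, so g and g₁ have the form (12). This proves (a).

*Step 7. The case p=0.* Under the hypothesis of (b), f does not vanish identically on |y|=k, so no power of ξ was removed in Step 2. By Step 3 we need only exclude a nonconstant U₀.

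Since D has no terms of degree below two, we still have T₀=iu₀ and T₁=iu₁ at κ=k. Equation (16) gives (log|f|)′=γ there. Thus $|f|^2U_0'/U_0$ is a nonzero constant on an arc. By (15) and analytic continuation, this holds on the whole circle apart from finitely many points.

By (4), U₀(θ) is the limit of R₁/R at both s=1 and s=−1. Replacing θ by θ+π interchanges these endpoints, so U₀ has period π. Therefore |f|=|g| has period π on |y|=k, contrary to the hypothesis. ∎

## THE PARAXIAL MICROSCOPE

If the phase in (2) is replaced by a Taylor polynomial of any order, it becomes part of Z. The following construction uses the reflection of zeros¹ in its differential operator form, for which see Novikov and Xu.¹⁴ The additional point is that the objects themselves have compact support.

**Theorem 3:** In (1) let $\Phi=(k^2-\kappa^2)^\nu$ with any real ν, including zero, and let Z be any real polynomial. For every n≥1 and ε>0 there are 2ⁿ pairwise nonproportional smooth objects, supported in |x|<ε, with the same image intensity. For the slit they can all be chosen to satisfy 0<|g(−1)|<|g(1)|. For the circular diaphragm, no two of them fall under the exception in Theorem 2(a).

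*Proof:* Let g₀ be the transform of a nonzero smooth function supported in |x|<ε. Put

$$F(y)=(1-|y|^2)^n(k^2-|y|^2)^{n+\nu}e^{iZ(y)}g_0(y).$$

For each choice of signs σ₁,…,σ_n, define $g_\sigma$ by

$$\prod_{j=1}^n\Big(i\frac{\partial}{\partial y_1}-ij\sigma_j\Big)F=\Phi\,e^{iZ}g_\sigma .$$

Then $g_\sigma$ is a finite sum of derivatives of g₀ with polynomial coefficients. It is therefore the transform of a smooth object supported in |x|<ε.

Since F vanishes to order n at the rim, integration by parts produces no boundary terms and gives

$$h_\sigma(x)=\prod_{j=1}^n(x_1-ij\sigma_j)\int_{|y|<1}e^{ix\cdot y}F(y)\,dy .$$

All these waves have the same modulus for real x. The quotient of two of them is a nonconstant rational function of x₁ alone, so the objects are not proportional. In two dimensions such a quotient cannot be constant on every ray from a point, as it is for the exceptional pairs.

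Finally, for the slit,

$$|g_\sigma(\pm1)|=2^nn!\,(k^2-1)^n|g_0(\pm1)|,$$

and g₀ can be chosen with 0<|g₀(−1)|<|g₀(1)|. ∎

For Z=0, ν=0, and ε≤1, these objects satisfy the hypotheses of the single-exposure assertion in Ref. 2. The argument there rejects a false solution because of the growing exponentials in its Eq. (33). In the examples above, the coefficients of those exponentials vanish.

## DISCUSSION

The answer to Hoenders's conjecture depends on the model of the microscope. No polynomial phase gives uniqueness for all compactly supported objects. With the aplanatic factor and exact nonzero defocusing in one medium, uniqueness holds for a slit whatever the polynomial aberration. With an index mismatch it also holds for a circular diaphragm, precisely when that aberration is not a radial polynomial plus a linear one.

Theorem 1 cannot be improved on its scale of moment classes, since beyond its threshold even the complex image wave is insufficient. Its proof uses Z only through $e^{iZ}g$, so it determines the image wave up to a constant phase even if Z is unknown. Theorem 2(a) is sharp in a different sense: the pairs that survive one exposure survive a complete focal series.

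The results concern exact data in the scalar model (1)–(2), which neglects reflection at the interfaces. The proofs continue the wave beyond the diaphragm and give no stability estimate. Two cases remain unresolved here. One is exact defocusing without the aplanatic factor, where the exponents no longer separate. The other is the circular diaphragm with p=0, for objects whose spectral modulus is even on |y|=k.

---

¹ A. Walther, Opt. Acta **10**, 41 (1963).

² B. J. Hoenders, "On the solution of the phase retrieval problem," J. Math. Phys. **16**, 1719 (1975).

³ B. Richards and E. Wolf, Proc. R. Soc. London A **253**, 358 (1959).

⁴ S. F. Gibson and F. Lanni, J. Opt. Soc. Am. A **8**, 1601 (1991).

⁵ A. J. J. Drenth, A. M. J. Huiser, and H. A. Ferwerda, Opt. Acta **22**, 615 (1975).

⁶ A. H. Greenaway, Opt. Lett. **1**, 10 (1977).

⁷ A. Fannjiang, Inverse Problems **28**, 075008 (2012); arXiv:1110.5097.

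⁸ M. V. Klibanov, P. E. Sacks, and A. V. Tikhonravov, Inverse Problems **11**, 1 (1995). For two dimensions see M. V. Klibanov, J. Math. Anal. Appl. **323**, 818 (2006).

⁹ S. Maretzke, Inverse Problems **31**, 065003 (2015); arXiv:1409.4794.

¹⁰ J. Écalle, *Les fonctions résurgentes*, Vol. I (Publications Mathématiques d'Orsay, 1981).

¹¹ See P. Jaming and S. Pérez-Esteva, "The phase retrieval problem for solutions of the Helmholtz equation," arXiv:1703.03742, Lemma 4.2. That paper treats waves of a single wave number.

¹² L. Hörmander, *The Analysis of Linear Partial Differential Operators I* (Springer, Berlin, 1983), Sec. 1.3.

¹³ See, for example, K. A. Nugent, J. Opt. Soc. Am. A **24**, 536 (2007).

¹⁴ R. G. Novikov and T. Xu, J. Fourier Anal. Appl. **32**, 26 (2026); see also arXiv:2604.25662.
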